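# Slow Chattering in Infinite Horizon Problems on Polyhedral State-Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the error made in a discounted control problem on a polyhedral stratified set when trajectories may change stratum at most $n$ times. For bounded Lipschitz data satisfying the usual convexity condition and controllable in all directions, the error is $O(1/n)$, and this order is attained in the uniform norm. Polynomial lower bounds persist under perturbation. On the boundary of the cube in $\mathbb R^N$, $N\ge4$, every problem in an open set of control-affine problems has an initial state where the error is at least of order $n^{-(N-1)/(N-3)}$. For $N=4$ this holds on an open set of initial states as well. If controllability is required only along the non-maximal strata, as in the work of Hermosilla and Zidani, the convergence can be arbitrarily slow.

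**Keywords.** State constraints, stratified systems, chattering, rate of convergence, structural stability.

## 1 Introduction.

Let $\mathcal K\subseteq\mathbb R^N$ be a closed set partitioned into manifolds, called strata, and let $\mathcal A$ be a compact set of controls. A *process* from $x\in\mathcal K$ is a pair $(y,u)$, with $u:[0,\infty)\to\mathcal A$ measurable, such that
$$\dot y=f(y,u)\ \text{ a.e.},\qquad y(0)=x,\qquad y(t)\in\mathcal K\quad\forall t\ge0 .$$
Its cost is
$$J(y,u)=\int_0^\infty e^{-t}\ell(y(t),u(t))\,dt .$$
The value $v(x)$ is the infimum of $J$ over all processes from $x$. We write $v_n(x)$ for the infimum over those that change stratum at most $n$ times, and we ask how fast $v_n$ approaches $v$.

The question comes from the study of the Hamilton–Jacobi–Bellman system for $v$ by Hermosilla and Zidani [9]. Their verification argument first treats trajectories with finitely many changes of stratum. The other trajectories are said to chatter. They are modified at a small cost, using controllability along the strata where the changes accumulate. Related difficulties arise for stratified dynamics [1, 2, 4]. The argument of [9] does not say how many changes must be kept to reach a given accuracy.

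The classical examples suggest that few are needed. In the problems of Fuller [8] and Robbins [11], the switching or contact times accumulate geometrically. For Fuller's problem, truncation gives an exponentially small error [13]. Fuller-type chattering is known to survive perturbations [10, 12], and its possible orders of accumulation for generic single-input systems are bounded in [3]. The closest quantitative results are those of Caponigro, Ghezzi, Piccoli and Trélat [6]. They penalize switchings, boundary contacts or changes of location, and they derive rates from an assumed decay of the switching times. They leave open whether convergence slower than exponential can be typical.

We show that it can be, for changes of stratum. On the boundary of the four-dimensional cube, $v_n-v\ge\kappa n^{-3}$ for an open set of control-affine problems and an open set of initial states. In higher dimensions we obtain persistent lower bounds, at one initial state, whose exponents tend to $1$. Under full controllability we also prove the upper bound $C/n$, with no assumption on optimal trajectories. Under the controllability hypothesis of [9] alone, no rate holds.

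The mechanism is the following. Near a face of codimension three, the boundary of a cube is the product of that face with a cone over a triangle. Our cost rewards the area swept around the axis of the cone, as in Brockett's integrator [5]. At height $s$, a reward of order $s$ per unit time requires about $1/s$ changes of stratum per unit time. Steering the height is expensive, so the height follows the drift. If the drift leaves the face with $s\approx t^p$, then on $[\tau/2,\tau]$ about $\tau^{1-p}$ changes are worth $\tau^{p+1}$. A tangency of order $p=N-2$ can be made stable under perturbation.

Section 2 states the results and Section 3 proves the upper bound. Section 4 introduces the systems on the cube, and Section 5 proves the lower bounds. No result of [9] is used in the proofs.

## 2 Setting of the problem and main results.

### 2.1 Notation.

The closed unit ball is $\mathbb B$, and $|c|_1=\sum_k|c_k|$. In the plane, $z\wedge w=z_1w_2-z_2w_1$ and $e_\theta=(\cos\theta,\sin\theta)$. A process from $x$ is *$\varepsilon$-optimal* if its cost is at most $v(x)+\varepsilon$.

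A curve has *at most $n$ changes of stratum* on an interval if that interval can be partitioned into at most $n+1$ intervals, possibly singletons, each mapped into one stratum.

### 2.2 Polyhedral systems and hypotheses.

We always assume the following.

- $(H_d)$ The maps $f$ and $\ell\ge0$ are bounded and continuous on $\mathcal K\times\mathcal A$, and Lipschitz in $x$ uniformly in $u$.
- $(H_0)$ The set $G(x)=\{(f(x,u),l):u\in\mathcal A,\ l\ge\ell(x,u)\}$ is convex for every $x\in\mathcal K$.
- $(H_1)$ The strata $\mathcal M_i$, $i\in\mathcal I$, are finitely many relatively open convex polyhedra, and the closure of each is a union of strata.

Let $\mathcal T_i$ be the tangent space of $\mathcal M_i$, and let $\mathcal A_i(x)=\{u\in\mathcal A:f(x,u)\in\mathcal T_i\}$. A stratum is *maximal* if it lies in the closure of no other. We consider three further conditions.

- $(H_2)$ Each $\mathcal A_i$ is Lipschitz on $\mathcal M_i$ for the Hausdorff distance.
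- $(H_3)$ For some $r>0$, we have $\mathcal T_i\cap r\mathbb B\subseteq f(x,\mathcal A)$ on every non-maximal stratum $\mathcal M_i$.
- $(H_4)$ For some $r>0$, we have $r\mathbb B\subseteq f(x,\mathcal A)$ on $\mathcal K$.

**Remark 2.1.** Clearly $(H_4)$ implies $(H_3)$. Conditions $(H_d)$ and $(H_0)$–$(H_3)$ are a special case of the hypotheses in the preprint version of [9], whose controllability alternative holds automatically on maximal strata. The discount rate has been set to $1$ by rescaling time. Since the data are bounded, the inequality between discount and growth required in [9] holds after rescaling space.

For $N\ge3$, let $\mathcal K_N$ be the boundary of $[0,1]^N$, stratified by its open faces, and take
$$\mathcal A=[-40,40]^2\times[0,1]^{2N-4}.$$
Let $\mathcal P_N$ be the Banach space of pairs $(f,\ell)$ that are affine in $u$, with coefficients of class $C^N$ on a fixed large closed ball around the cube. Perturbations in $\mathcal P_N$ affect the drift, the controlled fields and the cost.

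### 2.3 Main results.

**Theorem 2.1.** *Under $(H_d)$, $(H_0)$, $(H_1)$ and $(H_4)$, there is a constant $C$ such that*
$$0\le v_n(x)-v(x)\le C/n\qquad\forall x\in\mathcal K,\ \forall n\ge1 .$$
*There is a problem in $\mathcal P_3$, with polynomial data and satisfying all the hypotheses of Section 2.2, for which $\sup_{\mathcal K_3}(v_n-v)\ge\kappa/n$ for some $\kappa>0$ and all $n\ge1$.*

**Theorem 2.2.** *Let $N\ge4$. There are a nonempty open set $\mathcal U\subseteq\mathcal P_N$ and $\kappa>0$ with the following properties. Every problem in $\mathcal U$ satisfies all the hypotheses of Section 2.2 on $\mathcal K_N$, and has a point $x_*$ such that*
$$v_n(x_*)-v(x_*)\ge\kappa\,n^{-\frac{N-1}{N-3}}\qquad\forall n\ge1. \tag{1}$$
*Every optimal trajectory from $x_*$ has at least $\kappa t^{3-N}$ changes of stratum on $[t,1]$, for all small $t>0$.*

*If $N=4$, there is also a nonempty relatively open set $\mathcal O\subseteq\mathcal K_4$, common to all problems in $\mathcal U$, such that every optimal trajectory from $\mathcal O$ passes through $x_*$ and*
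$$v_n(x)-v(x)\ge\kappa\,n^{-3}\qquad\forall x\in\mathcal O,\ \forall n\ge1. \tag{2}$$

**Theorem 2.3.** *Let $\varepsilon_n>0$ tend to zero. There is a problem on the union of two half-planes in $\mathbb R^3$, satisfying $(H_d)$ and $(H_0)$–$(H_3)$, such that $v_n(0)\to v(0)$ but $v_n(0)-v(0)\ge\varepsilon_n$ for all large $n$.*

**Comments.** Optimal processes exist in all these problems, by the usual compactness argument based on $(H_0)$.

Theorem 2.3 shows that the approximation step in [9] has no general rate under the hypotheses made there. Full controllability gives the exponent $1$. By Theorem 2.2, no larger exponent holds in all dimensions, even after discarding a meagre set of problems.

Suppose that each change of stratum is charged a price $\varepsilon$, in the spirit of [6], and let $v^\varepsilon$ be the resulting value. For every $n$,
$$\min\{v_n-v,\varepsilon n\}\le v^\varepsilon-v\le v_n-v+\varepsilon n .$$
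Under the hypotheses of Theorem 2.1, the sharp uniform rate is therefore $\sqrt\varepsilon$. On $\mathcal O$ the error is at least of order $\varepsilon^{3/4}$.

We do not claim that the exponent in (1) is the exact generic one. Our construction also relies on the state constraint, so it does not settle the question of [6] for unconstrained problems.

## 3 Approximation of the value function.

### 3.1 From curves to trajectories.

The following exact penalization lemma allows us to use curves that solve the state equation only approximately.

**Lemma 3.1.** *Assume $(H_d)$, $(H_0)$ and $(H_4)$, and let $M=\sup\ell$. Let $x:[0,\infty)\to\mathcal K$ be Lipschitz, let $u$ be a measurable control, and define the residual $\mathrm{res}=\dot x-f(x,u)$. Then a reparametrization of $x(\cdot)$ is the trajectory of a process with cost at most*
$$\int_0^\infty e^{-t}\Big(\ell(x,u)+\frac Mr|\mathrm{res}|\Big)dt .$$

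*Proof.* Set $\phi(t)=t+r^{-1}\int_0^t|\mathrm{res}|$. The set $G(x)$ is convex and contains $r\mathbb B\times\{M\}$. Hence
$$\frac1{\dot\phi}\Big(\dot x,\ \ell(x,u)+\frac Mr|\mathrm{res}|\Big)\in G(x)\quad\text{a.e.}$$
Filippov's selection lemma gives a control for $x\circ\phi^{-1}$ whose running cost at time $\phi(t)$ is at most the second component of this vector. Change variables and use $\phi(t)\ge t$. $\square$

Reparametrization preserves the number of changes of stratum. The lemma also applies to a curve on $[0,T]$, followed by any process from its endpoint.

### 3.2 Polygonal replacement.

We combine a last-exit decomposition with the averaging familiar from discretizations of convex differential inclusions [7].

*Proof of the upper bound in Theorem 2.1.* Fix a process $(y,u)$ and an integer $m\ge2$. Put $t_k=-2\log(1-k/m)$ for $0\le k<m$. Then
$$e^{-t_k}(t_{k+1}-t_k)^2\le16/m^2\quad(k\le m-2),\qquad e^{-t_{m-1}}=1/m^2 . \tag{3}$$

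We subdivide $[t_k,t_{k+1}]$, starting from $a=t_k$. Some stratum contains $y(t)$ for a sequence $t\downarrow a$. Its closure $P$ contains $y(a)$. Let $b>a$ be the last time in $[t_k,t_{k+1}]$ with $y(b)\in P$, and continue from $b$. No closure is selected twice, so there are at most $|\mathcal I|$ pieces.

On each piece $[a,b]$, replace $y$ by its affine interpolant $x(\cdot)$, which lies in $P\subseteq\mathcal K$. After time $t_{m-1}$, keep $x(\cdot)$ constant. A segment meets each stratum in an interval, so $x(\cdot)$ has at most $m|\mathcal I|^2$ changes.

Let $h=b-a$. The mean of $(f,\ell)(y(a),u(t))$ over $[a,b]$ belongs to the closed convex set $G(y(a))$. By $(H_d)$, there is thus a constant control $\bar u$ such that, on $[a,b]$,
$$|\dot x-f(x,\bar u)|\le Ch,\qquad \ell(x,\bar u)\le\frac1h\int_a^b\ell(y,u)\,dt+Ch .$$
Since $0\le e^{-a}-e^{-t}\le he^{-a}$, this piece contributes at most $\int_a^be^{-t}\ell(y,u)\,dt+Ce^{-a}h^2$ to the bound in Lemma 3.1. Summing and using (3), we obtain a process of cost at most $J(y,u)+C/m$.

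This proves the estimate for $n\ge2|\mathcal I|^2$. For smaller $n$, constant trajectories give $v_n\le M$. $\square$

## 4 Control systems on the boundary of a cube.

### 4.1 Coordinates and the model problem.

Put $d=N-2$, and let $\mathbf n_1,\mathbf n_2,\mathbf n_3$ be unit vectors of the plane with sum zero. We use the affine coordinates $(z,\xi)\in\mathbb R^2\times\mathbb R^d$ given by
$$x_j=\xi_1-\langle\mathbf n_j,z\rangle\quad(j=1,2,3),\qquad x_{j+2}=\tfrac12+\xi_j\quad(2\le j\le d).$$
Let $\gamma(z)=\max_j\langle\mathbf n_j,z\rangle$, so that $|z|/2\le\gamma(z)\le|z|$. On the whole cube, $\xi_1\ge\gamma(z)$. In the region $|\xi|\le1/4$, the set $\mathcal K_N$ is given by $\xi_1=\gamma(z)$. On each stratum meeting that region, $\gamma(z)=\langle\mathbf n_j,z\rangle$ for a fixed $j$.

A curve with few changes of stratum sweeps little area.

**Lemma 4.1.** *Let $(z,\xi)$ be a Lipschitz curve in $\mathcal K_N\cap\{|\xi|\le1/4\}$, defined on an interval $I\subseteq[0,\infty)$. If $\xi_1\le S$ and the curve has at most $n$ changes of stratum, then*
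$$\Big|\int_Ie^{-t}z\wedge\dot z\,dt\Big|\le4S\Big((n+1)S+\int_I|\dot\xi_1|\,dt\Big).$$

*Proof.* On each of the $n+1$ pieces, $z=\xi_1\mathbf n_j+\rho\,\mathbf n_j^\perp$ with $|\rho|\le2S$. Therefore $z\wedge\dot z=\frac d{dt}(\xi_1\rho)-2\rho\dot\xi_1$. After integration by parts, the first term contributes at most $4S^2$ per piece. $\square$

Write the control as $u=(w,c)$, with $w\in[-40,40]^2$ and $c=(c_j^\pm)\in[0,1]^{2d}$. Define the linear map $E_0$ by
$$(E_0c)_1=c_1^+-c_1^-+\frac1{4d}\sum_{j\ge2}(c_j^++c_j^-),\qquad (E_0c)_j=c_j^+-c_j^-\quad(j\ge2).$$
Given a polynomial map $g:\mathbb R^{d-1}\to\mathbb R^d$ and small parameters $\mu,\beta$, the *model problem* is
$$\dot z=w,\qquad\dot\xi=\mu g(\xi_2,\dots,\xi_d)+E_0c,\qquad\ell=1+|c|_1-\beta\,z\wedge w. \tag{4}$$

**Lemma 4.2.** *For small $\mu$ and $\beta$, every problem in $\mathcal P_N$ close enough to (4) satisfies $(H_d)$ and $(H_0)$–$(H_4)$.*

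*Proof.* Only $(H_4)$ and $(H_2)$ need an argument. The image of $[0,1]^{2d}$ under $E_0$ contains $[-3/4,3/4]^d$. The convex sets $f(x,\mathcal A)$ are close to $[-40,40]^2\times E_0([0,1]^{2d})$, so they contain $r\mathbb B$ with $r=1/2$.

Now let $x,x'\in\mathcal M_i$ and $u\in\mathcal A_i(x)$, and suppose that $e=f(x',u)-f(x,u)\ne0$. Choose $u'$ with $f(x',u')=-re/|e|$. The control $u''=(ru+|e|u')/(r+|e|)$ makes $f(x',u'')$ a multiple of $f(x,u)$. Thus $u''\in\mathcal A_i(x')$, and $|u''-u|\le C|x-x'|$. $\square$

### 4.2 A normal form for nearby problems.

Let $N\ge4$, fix $g$ and an integer $p\ge2$, and consider a problem within distance $\eta$ of (4) in $\mathcal P_N$. Here and in Sections 5.2 and 5.3, constants $C$ and $O(\cdot)$ depend only on $N,p,g$. We choose $\mu>0$ small, then $\beta>0$ small depending on $\mu$, and then $\eta>0$ small depending on both. In particular, $\eta\le\beta\le\mu^2$.

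We make three reductions.

First, for fixed $(x,c)$, the affine map $w\mapsto\omega:=\dot z$ is $O(\eta)$-close to the identity. We use $\omega$ as a control in place of $w$. Every $\omega$ with $|\omega|\le39$ is admissible, whatever $x$ and $c$ are.

Second, let $B(q)$ be the coefficient of $\omega$ in $\dot\xi$ at the point $z=0$, $\xi=(0,q)$. It is $O(\eta)$ in $C^N$. Define new coordinates $(z,\zeta)$, with $\zeta=(s,q)\in\mathbb R\times\mathbb R^{d-1}$, by
$$\xi=\zeta+B(q)z .$$
Then $\dot\zeta$ does not depend on $\omega$ on the face $\{z=0,\ s=0\}$.

Third, let $b(q)$ be the coefficient of $\omega$ in $\ell$ on this face, and put $\psi=\langle b(q),z\rangle$. Replace $\ell$ by $\ell+\psi-\langle\nabla\psi,f\rangle$. This adds $\psi(x)$ to the cost of every process from $x$, so it preserves $v_n-v$ and $\varepsilon$-optimality. The new cost does not depend on $\omega$ on the face.

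The problem now reads
$$\begin{aligned}\dot z&=\omega,\qquad \dot\zeta=V(q)+E(q)c+R(x,\omega,c),\\ \ell&=a(q)+\langle m(q),c\rangle-\beta\,z\wedge\omega+R_0(x,\omega,c).\end{aligned} \tag{5}$$
The functions $V-\mu g$, $E-E_0$, $a-1$, $m-(1,\dots,1)$, $R$ and $R_0$ are $O(\eta)$ in $C^{N-2}$. The remainders $R,R_0$ are affine in $(\omega,c)$ and vanish on the face. Lemma 3.1 applies to (5) with $M/r\le C$, and every trajectory has $|\dot s|\le2$.

Put $\gamma_q(z)=\gamma(z)-(B(q)z)_1$. This function is positively homogeneous and $2$-Lipschitz in $z$, with $|z|/3\le\gamma_q(z)\le2|z|$. On $\mathcal K_N$ we have $|z|\le3s$, so
$$R,\ R_0,\ \partial_\omega R,\ \partial_\omega R_0=O(\eta s). \tag{6}$$

For $|\zeta|\le1/5$, the constraint is $s=\gamma_q(z)$. A curve $\zeta(\cdot)$ in this region with $s\ge0$, together with an angle $\theta(\cdot)$, therefore determines a curve in $\mathcal K_N$. If $|\dot q|\le C$, this curve satisfies
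$$z=\frac{s\,e_\theta}{\gamma_q(e_\theta)},\qquad|\dot z|\le3|\dot s|+21s|\dot\theta|+1. \tag{7}$$

Finally, suppose that an $\varepsilon$-optimal process is replaced, on a compact interval $I$, by a curve in $\mathcal K_N$ with the same endpoints and by some admissible control. Marking the new quantities with tildes, Lemma 3.1 gives
$$\int_Ie^{-t}(\ell-\tilde\ell)\,dt\le\varepsilon+C\int_I|\widetilde{\mathrm{res}}|\,dt. \tag{8}$$

## 5 Proof of the lower bounds.

### 5.1 Rotation near a vertex.

*Proof of the lower bound in Theorem 2.1.* Take (4) with $N=3$, $\mu=0$ and a small $\beta\le1/300$. Let $x\in\mathcal K_3$ have height $\xi_1=h\le1/8$. Running counterclockwise around the triangle $\gamma(z)=h$ at unit speed gives $z\wedge\dot z=h$. Hence $v(x)\le1-\beta h$.

Consider a process from $x$ with at most $n$ changes, and put $\Delta(t)=\int_0^t|c|_1$. Let $T\le\infty$ be the first time at which $\Delta=h$. Before $T$, Lemma 4.1 with $S=2h$ bounds the area integral by $24(n+1)h^2$. After $T$, we have $\xi_1\le2\Delta$, so $\beta|z\wedge\dot z|\le\Delta$.

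Since $\int_0^\infty e^{-t}|c|_1=\int_0^\infty e^{-t}\Delta$, the cost is at least $1-24\beta(n+1)h^2$. The choice $h=1/(48(n+1))$ gives
$$v_n(x)-v(x)\ge\frac{\beta}{96(n+1)}.\qquad\square$$

### 5.2 Tangential departure from a face.

Put $\kappa_0=\mu^p/(2\,p!)$. Suppose that a solution $\bar\zeta=(\bar s,\bar q)$ of $\dot{\bar\zeta}=V(\bar q)$ satisfies
$$|\bar\zeta(0)|\le\mu,\qquad \dot{\bar s}\ge0,\qquad\kappa_0t^p\le\bar s(t)\le t^p\quad\text{on }[0,1]. \tag{9}$$
Then $x_*=(0,\bar\zeta(0))$ belongs to $\mathcal K_N$.

**Proposition 5.1.** *With the parameters chosen as in Section 4.2, there are $\kappa,\tau_0>0$, independent of the perturbation, with the following property. If (9) holds and $\tau=2^{-k}\le\tau_0$, then every $\kappa\tau^{p+1}$-optimal process from $x_*$ has at least $\kappa\tau^{1-p}$ changes of stratum on $[\tau/2,\tau]$.*

*Proof.* Consider an $\varepsilon$-optimal process with $\varepsilon\le\beta\tau^{p+1}$. Write
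$$\Gamma(t)=\int_0^tc,\qquad\Delta(t)=|\Gamma(t)|_1,\qquad\delta=\zeta-\bar\zeta .$$

**Step 1: preliminary estimates.** Lemma 3.1, applied to a constant curve with zero control, gives $v(x_*)\le1+C\mu$. Also $\ell\ge1+|c|_1-C\beta$. Therefore $\Delta(1)\le C_0\mu$, and $|\zeta|+|\bar\zeta|\le C\mu$ on $[0,1]$.

Let $E_*=E(\bar q(0))$ and $m_*=m(\bar q(0))$. Take any curve in $\mathcal K_N$ on $[0,1]$, with an admissible control $(\dot z,c)$. Since $s\le t^p+|\delta|$, formulas (5) and (6) give
$$\mathrm{res}=\dot\delta-E_*c+O(X),\qquad\ell=a(\bar q)+\langle m_*,c\rangle+O(X), \tag{10}$$
where $X=\mu|\delta|+\beta t^p+\mu t|c|_1$ and only the $\zeta$-component of the residual is written. For our process the residual is zero, so Gronwall's lemma yields
$$\int_0^T|\dot\delta|\,dt\le C(\Delta(T)+\beta T^p),\qquad0<T\le1. \tag{11}$$
Thus $\int_0^TX\le CP$, where $P=T(\mu\Delta(T)+\beta T^p)$.

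**Step 2: postponing the expensive controls.** Fix $T\le1$ and let $\chi(t)=t/T$. On $[0,T]$, set $\tilde\zeta=\bar\zeta+\chi\delta$. Its height $\tilde s=(1-\chi)\bar s+\chi s$ is nonnegative, and $|\dot{\tilde s}|\le5$.

Define $\tilde z$ by (7), with $\theta$ constant and equal to an argument of $z(T)$. The new curve has the same endpoints as the old one, and $|\dot{\tilde z}|\le16$. Use the controls $\tilde\omega=\dot{\tilde z}$ and, componentwise,
$$\tilde c=\chi c+\frac\Gamma T-\chi c\,\frac\Gamma T\in[0,1].$$
Then $\tilde c\le(\chi\Gamma)'$, and the difference has $L^1$ norm at most $\Delta(T)^2/T$. Since $|\tilde\delta|\le|\delta|$ and $\int_0^T|\tilde c|_1\le\Delta(T)$, we also have $\int_0^T\tilde X\le CP$.

By (10), the function $\delta-E_*\Gamma$ has total variation at most $CP$ on $[0,T]$. It vanishes at $0$, so its product with $\chi$ has variation at most $2CP$. Applying (10) to the new curve gives
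$$\int_0^T|\widetilde{\mathrm{res}}|\,dt\le C\big(P+\Delta(T)^2/T\big).$$

Postponement saves a definite amount because of the discount. The components of $m_*$ are at least $1/2$, and integration by parts gives
$$\int_0^Te^{-t}\langle m_*,c-\tilde c\rangle\,dt\ge\int_0^Te^{-t}(1-\chi)\langle m_*,\Gamma\rangle\,dt\ge\frac{T\Delta(T/2)}{16e}.$$
By (8) and (10), it follows that $T\Delta(T/2)\le C(P+\Delta(T)^2/T+\varepsilon)$.

Put $D(T)=\Delta(T)/T^p$. Since $p\ge2$, we obtain
$$D(T/2)\le C_1\big(\mu+D(T)\big)D(T)+C_1\beta,\qquad\tau\le T\le1 .$$
Choose the parameters so that $C_1(1+C_0)\mu\le1/2$ and $2C_1\beta\le C_0\mu$. Induction over $T=1,1/2,\dots$ gives $D(T)\le C_0\mu$ and $D(T/2)\le D(T)/2+C_1\beta$. Hence $D(\tau)\le C_0\mu\tau+2C_1\beta$.

Let $\kappa_1=2^{-p-1}\kappa_0$. For $\beta$ and $\tau_0$ small, (9) and (11) now imply
$$\int_0^\tau|\dot\delta|\,dt\le\kappa_1\tau^p,\qquad\kappa_1\tau^p\le s\le2\tau^p\quad\text{on }I=[\tau/2,\tau]. \tag{12}$$

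**Step 3: inserting rotations.** On $I$, keep the original $\zeta$ and $c$, and define $\tilde z$ by (7) with a constant angular speed $\dot\theta\in[\tau^{-p}/4,\tau^{-p}/2]$. For small $\tau$, the possible increments of $\theta$ fill an interval of length at least $2\pi$. We can therefore match both endpoints of $z$. Also $|\dot{\tilde z}|\le28$, so the control $\tilde\omega=\dot{\tilde z}$ is admissible.

By (5) and (6),
$$\widetilde{\mathrm{res}}=O(\eta\tau^p),\qquad\ell-\tilde\ell=\beta\big(\tilde z\wedge\dot{\tilde z}-z\wedge\dot z\big)+O(\eta\tau^p).$$
Moreover, $\tilde z\wedge\dot{\tilde z}=|\tilde z|^2\dot\theta\ge\kappa_1^2\tau^p/16$.

Suppose that the original process has $n$ changes on $I$. Its coordinate $\xi_1=s+(B(q)z)_1$ is at most $6\tau^p$. By (9) and (12), the variation of $\xi_1$ on $I$ is at most $2\tau^p+C\eta\tau$. Lemma 4.1 and (8) give
$$\frac{\beta\kappa_1^2}{100}\tau^{p+1}\le\varepsilon+C\eta\tau^{p+1}+C\beta(n+1)\tau^{2p}.$$
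Take $C\eta\le\beta\kappa_1^2/400$. If $\varepsilon\le\beta\kappa_1^2\tau^{p+1}/400$, then $n+1\ge\kappa_1^2\tau^{1-p}/(200C)$. The conclusion follows for $\kappa$ and $\tau_0$ small. $\square$

Given $n\ge1$, take the largest dyadic $\tau\le\tau_0$ with $\kappa\tau^{1-p}>n$. The proposition gives
$$v_n(x_*)-v(x_*)\ge\kappa\tau^{p+1}\ge\kappa'n^{-\frac{p+1}{p-1}}. \tag{13}$$

*Proof of the first part of Theorem 2.2.* Take $p=d=N-2$ and $g(q)=(q_1,\dots,q_{d-1},1)$. Let $\mathcal U$ be the open ball of radius $\eta$ around (4). We verify (9).

Let $\varphi_j$ be the $j$-th Lie derivative of the function $s$ along $V$. For the model, $\varphi_j=\mu^j\zeta_{j+1}$ when $j<d$, and $\varphi_d=\mu^d$. For small $\eta$, the map $(\varphi_0,\dots,\varphi_{d-1})$ is thus $C^1$-close to a linear isomorphism. It has a zero $\bar\zeta(0)$ of norm at most $\mu$.

Along the solution from this zero, $\bar s$ and its first $d-1$ derivatives vanish at $t=0$. Its $d$-th derivative lies in $[\mu^d/2,2\mu^d]$ on $[0,1]$. This proves (9), and (13) gives (1). For the statement about optimal trajectories, apply Proposition 5.1 with a dyadic $\tau\in[2t,4t)$. $\square$

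**Remark 5.1.** For $N=4$ and any $p\ge2$, the unperturbed model with $g(q)=(q^{p-1},1)$ satisfies (9), with $\bar s=\mu^pt^p/p$. So polynomial data in dimension four already give pointwise exponents arbitrarily close to $1$.

### 5.3 An open set of initial states.

Let $N=4$, $p=2$ and $g(q)=(q,1)$. The face $\{s=0\}$ is now an edge of the cube. We have $x_*=(0,0,q_*)$, where $q_*=O(\eta/\mu)$ is the zero of $V_1$, and $V_1'\ge\mu/2$. The drift pushes towards the edge before $q_*$ and away from it afterwards.

Near the origin, $\mathcal K_4$ is a union of rays, obtained by scaling $(z,s)$ with $q$ fixed. Lemma 3.1 shows that
$$|v(x)-v(x')|\le C_2|s-s'| \tag{14}$$
for two points on the same ray. Fix $L\ge3$ with $C_2e^{2-L}\le1/4$. It does not depend on $\mu$, so constants may depend on it. For a process, write $J_t=\int_t^\infty e^{t-t'}\ell\,dt'$ for its remaining cost.

**Proposition 5.2.** *There is $s_0>0$, depending only on $\mu$, with the following property. Let $x\in\mathcal K_4$ satisfy $s<s_0$ and $-\mu<q-q_*<-\mu/2$. Every $\varepsilon$-optimal process from $x$, with $\varepsilon\le\mu^2$, has a time $t_1$ such that*
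$$q(t_1)=q_*,\qquad s(t_1)\le C\varepsilon,\qquad J_{t_1}\le v(x_*)+C\varepsilon .$$

*Proof.* **Step 1: localization.** Start on the edge with $|q|\le2\mu$, and move along it at speed $\mu$ until time $1/(8\mu)$, with $(\omega,c)=0$. The residual is $O(\mu^2(1+t))$. Lemma 3.1 and (14) give $v\le1+C\mu^2$ whenever $s\le\mu^2$ and $|q|\le2\mu$.

We take $s_0\le\mu^2$. Since $\ell\ge1+|c|_1-C\mu^2$, we get $|v(x_*)-1|\le C\mu^2$, and our process satisfies $\int_0^L|c|_1\le C\mu^2$. Hence
$$q(t)=q(0)+\mu t+O(\mu^2),\qquad s(t)=O(\mu^2)\qquad\text{on }[0,L].$$
Let $t_1$ be the last time in $[0,L]$ with $q=q_*$. Then $1/8<t_1\le2$. We have $q-q_*\le-\mu/4$ on $[0,1/8]$, $|q-q_*|\le2\mu$ on $[0,t_1]$, and $q\ge q_*$ on $[t_1,L]$.

**Step 2: a verification function.** Let $E^+$ and $m^+$ be the column of $E$ and the entry of $m$ associated with $c_1^+$. On $|q-q_*|\le2\mu$, define $W_0(q)$ and $\nu(q)$ by
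$$m^+-\nu E_1^++W_0'E_2^+=0,\qquad a-\nu V_1+W_0'V_2=W_0,\qquad W_0(q_*)=v(x_*).$$
Eliminating $\nu$ gives the linear equation
$$(\mu+O(\eta))W_0'=W_0-1+\mu q+O(\eta),$$
with errors measured in $C^1$. Consequently $W_0'=O(\mu)$, $W_0''=O(1)$, and $\nu-1=O(\eta)$ in $C^1$.

Set $W=W_0(q)-\nu(q)s$. Along any trajectory in this region,
$$\ell+\dot W-W=\big\langle m+E^{\mathsf T}(-\nu,W_0'),\,c\big\rangle+(1+O(\beta))s\ge s/2. \tag{15}$$
Indeed, the coefficient of $c_1^+$ is zero, that of $c_1^-$ is close to $2$, and those of $c_2^\pm$ are close to $7/8$.

We claim that
$$v-W\le Cs^2/\mu^2\qquad\text{when }-2\mu\le q-q_*\le-\mu/4\text{ and }s=O(\mu^2). \tag{16}$$
On the edge, for $-2\mu\le q-q_*\le0$, use $\omega=0$ and $c_1^+=-V_1/E_1^+$, with all other controls zero. This trajectory slides to $x_*$, and the left side of (15) vanishes along it. Thus $v\le W$ there.

If $s\ge\mu^2/256$, then (16) follows from (14). Otherwise, follow $\dot\zeta=V(q)$ with constant angle and $c=0$. While $q-q_*\le-\mu/8$, we have $\dot s\le-\mu^2/16$ and $0<\dot q\le2\mu$. So the edge is reached within this region, in time at most $16s/\mu^2$. During this motion, both the residual and $\ell+\dot W-W$ are $O(s)$. Lemma 3.1 proves (16).

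Now put $F(t)=e^{-t}(J_t-W(y(t)))$. By (15), $\dot F\le-e^{-t}s/2$ on $[0,t_1]$. By $\varepsilon$-optimality, $e^{-t}(J_t-v(y(t)))\le\varepsilon$. Hence (16) gives $F\le\varepsilon+Cs^2/\mu^2$ on $[0,1/8]$.

While $F>\varepsilon$ on this interval, $\sqrt{F-\varepsilon}$ therefore decreases at a rate of at least $\mu/C$. Its initial value is at most $Cs_0/\mu$. If $s_0$ is a small enough multiple of $\mu^2$, then $F(1/8)\le\varepsilon$, and so $F(t_1)\le\varepsilon$. With $h=s(t_1)$, this gives
$$J_{t_1}\le v(x_*)-\nu(q_*)h+e^2\varepsilon. \tag{17}$$

**Step 3: lowering the remaining trajectory.** We show that
$$v(x_*)\le J_{t_1}+h/2. \tag{18}$$
Together with (17) and $\nu=1+O(\eta)$, this proves the proposition.

We may assume $h>0$. On $[t_1,L]$, let $H(t)=\min_{[t_1,t]}s$ and $\vartheta=H/s$, with $\vartheta=0$ once $H=0$. Define
$$\tilde z=(1-\vartheta)z,\qquad\tilde s=s-H,\qquad\tilde q=q .$$
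This curve lies in $\mathcal K_4$, starts at $x_*$, and stays within $CH$ of $y$. Almost everywhere,
$$\dot{\tilde z}=(1-\vartheta)\omega+\vartheta\omega^\flat,\qquad|\omega^\flat|\le6,$$
where $\omega^\flat=\dot s\,z/s$ on $\{s>H\}$ and $\omega^\flat=0$ on $\{s=H\}$. In particular, the curve is Lipschitz.

Let $\tilde c$ agree with $c$, except that $\tilde c_1^-=(c_1^--|\dot H|)_+$. The pair $(\dot{\tilde z},\tilde c)$ is admissible at $y(t)$. On $\{s>H\}$ this follows by convexity, since $\tilde c=c$. On $\{s=H>0\}$ it follows from $\dot{\tilde z}=0$. We use the corresponding element of $\mathcal A$ at the new point, which changes the $z$-velocity by $O(\eta H)$.

We have $s|\dot{\tilde z}-\omega|\le CH$, and $\tilde c\ne c$ only where $s=H$. By (6), the remainders in (5) therefore change by $O(\eta H)$. The area term changes by $O(\beta H)$. As $\tilde c\le c$, we get $\tilde\ell\le\ell+C\beta H$.

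On $[t_1,L]$ we have $V_1\ge0$. Every column of $E$, except that of $c_1^-$, has positive first entry. Almost everywhere on $\{\dot H<0\}$ we have $s=H$ and $\dot s=\dot H$, so
$$|\dot H|\le(1+C\eta)c_1^-+C\eta H .$$
It follows that
$$E(\tilde c-c)=(|\dot H|,0)+O\big(\eta(|\dot H|+H)\big).$$
The residual of the new curve is thus $O(\eta(|\dot H|+H))$, and its integral is $O(\eta h)$.

Apply Lemma 3.1, and use (14) at time $L$. This gives
$$v(x_*)\le J_{t_1}+C\beta h+C_2e^{2-L}h,$$
which implies (18) for small $\beta$. $\square$

*End of the proof of Theorem 2.2.* Let
$$\mathcal O=\{x\in\mathcal K_4:\ \xi_1<s_0/4,\ -0.9\mu<\xi_2<-0.6\mu\}.$$
For small $\eta$, Proposition 5.2 applies at every point of $\mathcal O$. Taking $\varepsilon=0$ shows that optimal trajectories from $\mathcal O$ pass through $x_*$.

Now take an $\varepsilon$-optimal process from $\mathcal O$ with at most $n$ changes and $\varepsilon\le\mu^2$. Join $x_*$ to $y(t_1)$ along a ray, and then follow the process. This adds at most one change, so Lemma 3.1 gives $v_{n+1}(x_*)\le v(x_*)+C\varepsilon$. By (1), $v_n-v\ge\min\{\mu^2,\kappa(n+1)^{-3}/C\}$ on $\mathcal O$. This is (2), after decreasing $\kappa$. $\square$

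### 5.4 Tangential controllability gives no rate.

*Proof of Theorem 2.3.* **Step 1: construction.** Let
$$\mathcal K=\{(q,b_1,b_2):\ b_1,b_2\ge0,\ b_1b_2=0\}.$$
Its strata are the line $\mathcal M_0=\{b_1=b_2=0\}$ and the two pages $\mathcal M_j=\mathcal K\cap\{b_j>0\}$.

Choose increasing positive integers $n_k$ such that $\varepsilon_n\le4^{-k-1}/400$ whenever $n>n_k$. On $I_k=(2^{-k},2^{1-k}]$, $k\ge1$, let $\rho$ be the distance to the endpoints of $I_k$. Put $\rho=0$ outside $(0,1]$. Divide $I_k$ into $8n_k$ equal cells, assigned alternately to the two pages.

Split each cell $Z$ into two subintervals. Let $h$ be the tent function of height $1/2$ on the first and of height $-1/2$ on the second. By the intermediate value theorem, the splitting point can be chosen so that
$$\int_Ze^{-q}(1+h)\rho\,\operatorname{sign}h\,dq=0. \tag{19}$$
Let $h_j=h$ on the cells of page $j$, and $h_j=0$ elsewhere. Put $h_0=0$.

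Choose a decreasing sequence $\alpha_k>0$ with $\alpha_k(1+\operatorname{Lip}(h|_{I_k}))\le1$. Set $\alpha=\alpha_k$ on $I_k$, $\alpha=\alpha_1$ on $(1,\infty)$, and $\alpha=0$ on $(-\infty,0]$. For $u=(u_0,u_1,u_2)\in[-1,1]^3$, define
$$\sigma_j=\operatorname{sign}(u_j)\big(|u_j|-1+\rho(q)\big)_+\qquad(j=1,2),$$
and
$$\dot q=u_0,\qquad\dot b_j=-\alpha(q)e^{-q}(1+h_j(q))\sigma_j,\qquad\ell=2-u_0-\sigma_1-\sigma_2 .$$

The data are Lipschitz on each $I_k$, uniformly in $k$, and $\sigma_j$ vanishes at the endpoints. This gives $(H_d)$. The set $(f,\ell)(x,\mathcal A)$ is an affine image of $[-1,1]\times[-\rho,\rho]^2$, which gives $(H_0)$. The tangential control sets are defined by one or both of the inequalities $|u_j|\le1-\rho(q)$, which gives $(H_2)$. The control $u_0$ gives $(H_3)$.

For a cell $Z$, put $g_Z=\int_Ze^{-q}\rho|h|\,dq$. Take $q(t)=t$. On each cell of page $j$, take $\sigma_j=-\rho\operatorname{sign}h$ and let the other $\sigma$ be zero. By (19), the trajectory enters page $j$ and returns to $\mathcal M_0$ at the end of the cell, saving exactly $g_Z$. Its cost is $1-\sum_Zg_Z$. Using only finitely many cells approximates this cost with finitely many changes.

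**Step 2: a bound for every process.** For a process from $0$, let $Q(t)=\max_{[0,t]}q$. Call a cell $Z$ *used* if the trajectory is on the page assigned to $Z$ at some time when $Q$ is in the interior of $Z$. We claim that
$$J\ge1-\sum_{Z\text{ used}}g_Z. \tag{20}$$

This is clear if $Q\equiv0$. Otherwise, put $t_0=\sup\{t:Q(t)=0\}$, $b=b_1+b_2$ and $\sigma=\sigma_1+\sigma_2$. Both $b$ and $\sigma$ vanish before $t_0$. For $t>t_0$, the weight $\pi(t)=e^{q(t)-t}/\alpha(Q(t))$ is positive and nonincreasing, and $0\le b(t)\le\alpha(Q(t))(t-t_0)$. Integration by parts gives $\int_{t_0}^\infty\pi\dot b\,dt\ge0$.

Let $j(t)$ be the index of the stratum containing $y(t)$. Almost everywhere,$$e^{-t}\sigma+\pi\dot b=e^{-t}\sigma\Big(1-\frac{\alpha(q)}{\alpha(Q)}\big(1+h_{j(t)}(q)\big)\Big).$$
This is always at most $e^{-t}/4$. Where $q=Q$, it is also at most $e^{-t}(\rho|h_{j(t)}|)(Q)$. We have $0\le\dot Q\le1$, $Q\le t$, and $\dot Q=0$ where $q<Q$. Hence
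$$\int_0^\infty e^{-t}\sigma\,dt\le\int_0^\infty e^{-Q}(\rho|h_{j(t)}|)(Q)\,\dot Q\,dt+\frac14\int_0^\infty e^{-t}(1-\dot Q)\,dt .$$
The first term is at most $\sum_{Z\text{ used}}g_Z$. Since $Q\ge q$, integration by parts bounds the second by $\int_0^\infty e^{-t}(1-u_0)\,dt$. This proves (20). In particular, $v(0)=1-\sum_Zg_Z$ and $v_n(0)\to v(0)$.

**Step 3: counting.** The middle half of $I_k$ consists of $2n_k$ disjoint pairs of adjacent cells. Using both cells of a pair requires a change of stratum, and different pairs require different changes. A process with $n\le n_k$ changes therefore misses at least $n_k$ of these cells.

Each of them satisfies $g_Z\ge4^{-k}/(128e\,n_k)$. By (20),
$$v_n(0)-v(0)\ge4^{-k}/400\qquad\text{for }n\le n_k .$$
Given $n>n_1$, choose $k$ with $n_{k-1}<n\le n_k$. The right side is then at least $\varepsilon_n$. $\square$
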